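# Exceptional controllability times for crowd models with a localized vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd of $n$ identical, non-interacting agents follows an autonomous drift, which can be modified only in a fixed region. Duprez, Morancey and Rossi found a threshold above which the crowd can be steered exactly to a target, and showed that only finitely many smaller times may also work. We determine how far this finiteness statement can be improved.

There are at most $n$ such exceptional times, and at most $1+\lfloor\log_2 n\rfloor$ of them are linearly independent over $\mathbb Q$. Both bounds are attained. We characterize, up to translation, the sets of times that occur, and we find the number of agents they require within a factor 3. For instance, exact controllability at times $1,\sqrt2,2,3$ forces exact controllability at every later time.

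For approximate controllability this rigidity disappears. Every finite set occurs for discrete crowds, and every compact set $K$ with $\max K<2\min K$ occurs for densities. We finally compute the true infimum time for exact control, from entrance times and entrance points, in $O(n^{3/2}\log^2n)$ operations. This task is at least as hard as finding a first occurrence in less-than pattern matching.

## I. Introduction

Signs on a road, or stewards in a hall, influence a crowd only while it passes in front of them. A control of this kind has to wait for the agents, and to release them early enough for the natural motion to finish the work. A basic question is then at which times a given configuration can be reached.

We consider the model of Duprez, Morancey and Rossi [1]. The positions of $n$ agents in $\mathbb R^d$ satisfy
$$\dot x_i(t)=v(x_i(t))+\mathbf 1_\omega(x_i(t))\,u(x_i(t),t),\tag{1}$$
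where the drift $v$ and the control region $\omega$ are given. Agents are interchangeable: the aim is to send a set $X^0$ onto a set $X^1$, in any order.

For convex $\omega$, an explicit threshold $M$ is obtained in [1] by sorting entrance times. Exact controllability holds after $M$. Up to $M$ it fails, except for finitely many times, and an example with a rotating drift shows that such a time can exist. The article [2] extends this to connected regions. It also treats densities, whose controllability was studied in [3], and observes that their exceptional times may fill an interval. To our knowledge, nothing more is known about these times.

Whenever an exceptional time exists, the smallest one is the true minimal time. Such times require exact coincidences, but they already appear for equally spaced agents on a ring road, where the minimal time can be an arbitrarily small fraction of $M$ (Remark III.1).

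We show that exceptional times obey arithmetic laws that depend neither on $v$ nor on $\omega$. The reason is that agents which have not yet met $\omega$ must land on targets by themselves. If this happens at several times, the differences of these times are periods of one finite pattern. Our main result is the resulting lower bound on the number of agents, together with constructions that match it.

**Remark I.1.** The facts on periods used below are real-variable versions of classical results on words, due to Fine and Wilf [4] and to Guibas and Odlyzko [5]. The subtractive procedure of Theorem II.3 comes from the study of words with several periods [6], [7], and one of our extremal patterns is modelled on Zimin words. We prove the versions that we need.

Section II contains the statements. The structural results are proved in Section III. Section IV deals with the computation of the infimum time and ends with a numerical example.

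## II. Main results

We work under the two following conditions.

**Condition 1 (Regularity).** The drift $v$ is bounded, Lipschitz and independent of time. The set $\omega$ is nonempty and open, and it is either convex, or bounded and connected. Controls $\mathbf 1_\omega u$ are bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$.

Denote by $\Phi_t$ the flow of $v$, and set
$$t^0(x):=\inf\{t\ge0:\Phi_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\ge0:\Phi_{-t}(x)\in\omega\}.$$

**Condition 2 (Geometric condition).** Each of $X^0,X^1$ consists of $n$ distinct points. The function $t^0$ is finite on $X^0$, and $t^1$ is finite on $X^1$.

We call $t^0(x)$ the *delay* of the agent $x\in X^0$, and $t^1(y)$ the *delay* of the target $y\in X^1$. Let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be the delays of the agents and of the targets. Define
$$M^*:=\max\{a_n,b_n\},\qquad M:=\max_{i+j=n+1}(a_i+b_j).$$
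Let $\mathcal T$ be the set of $T>0$ at which some control steers $X^0$ exactly to $X^1$. We use the following result ([1, Th. 2.1], [2, Th. 1.2]):
$$\mathcal T\cap(M^*,\infty)=(M,\infty).\tag{2}$$

**Definition 1.** The set of *exceptional times* is $\mathcal E:=\mathcal T\cap(0,M^*]$. Thus $\mathcal T=\mathcal E\cup(M,\infty)$.

Most of our examples use the geometry of the example in [1].

**Definition 2.** A *rotation model* is System (1) with $d=2$, $\omega=(-4,0)\times(-4,4)$, and a smooth compactly supported drift equal to $\frac\pi\Lambda(-x_2,x_1)$ for $|x|\le6$, where $\Lambda>0$.

Our first result bounds the size of $\mathcal E$.

**Theorem II.1.** *Under Conditions 1 and 2:*

*(i) The set $\mathcal E$ has at most $n$ elements.*

*(ii) Its linear span over $\mathbb Q$ has dimension at most $1+\lfloor\log_2n\rfloor$.*

*(iii) It is covered by $1+\lfloor\log_2n\rfloor$ arithmetic progressions.*

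*For every $n$, each of the bounds (i) and (ii) is attained in a rotation model, and (iii) is optimal within a factor 2.*

We now ask which sets occur.

**Definition 3.** A number $p\in[0,\ell]$ is a *period* of $Z\subset[0,\ell]$ if
$$x\in Z\iff x+p\in Z\qquad\text{for all }x\in[0,\ell-p].$$
For a finite nonempty $S\subset(0,\infty)$, put $\tau:=\min S$ and $\ell:=\max S-\tau$. Let $W(S)$ be the smallest subset of $[0,\ell]$ that contains $0$ and has every element of $S-\tau$ as a period. We set $\nu(S):=\#W(S)$, which may be infinite.

In other words, $W(S)$ consists of the points reached from $0$ by steps $\pm(T-\tau)$, $T\in S$, without leaving $[0,\ell]$. It contains $S-\tau$.

**Theorem II.2.** *Let $S\subset(0,\infty)$ be finite and nonempty.*

*(i) Under Conditions 1 and 2, $S\subset\mathcal E$ implies $n\ge\nu(S)$.*

*(ii) If $\nu(S)<\infty$, some crowd of $2\nu(S)-1$ agents in a rotation model satisfies $S\subset\mathcal E$. If moreover $\max S<2\min S$, some crowd of $3\nu(S)-1$ agents in a rotation model satisfies $\mathcal E=S$.*

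*(iii) Under Conditions 1 and 2, let $T_1,T_2,T_3\in\mathcal T$ satisfy $T_1<T_2$ and $T_3\ge T_1+T_2$. Then $T_3+T_2-T_1\in\mathcal T$. Consequently, the constant 2 in $\max S<2\min S$ cannot be increased, whatever the number of agents.*

Since $\nu$ is invariant under translations, **a finite nonempty set has a translate of the form $\mathcal E$ if and only if $\nu(S)<\infty$.**

This property has a simple description. Let $T_1<T_2$ be the two smallest elements of $S$. Define $S'$ by removing $T_1$, and inserting its mirror image $2T_2-T_1$ unless it exceeds $\max S$.

**Theorem II.3.** *(i) It holds $\nu(S)<\infty$ if and only if the iteration $S\mapsto S'$ reaches a single point after finitely many steps.*

*(ii) This is always the case when $\#S\le3$. For $S=\{T_1<T_2<T_3<T_4\}$, it is the case if and only if*
$$T_4-T_3<T_2-T_1\qquad\text{or}\qquad\frac{T_3-T_1}{T_2-T_1}\in\mathbb Q.$$

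**Remark II.1.** The set $\{1,\sqrt2,2,3\}$ fails this test. If it is contained in $\mathcal T$, then $3>M^*$, and (2) gives $[3,\infty)\subset\mathcal T$.

We next consider approximate controllability, which means that the final configuration can be made arbitrarily close to $X^1$, up to relabelling. Let $\bar t^1$ be defined as $t^1$, with $\overline\omega$ in place of $\omega$. As in [1], the role of $M^*$ is played by
$$M_a^*:=\max\Big\{\max_{X^0}t^0,\ \max_{X^1}\bar t^1\Big\}.$$
For densities, the state $\mu(t)$ is the image of $\mu^0$ by the controlled flow, and closeness to $\mu^1$ refers to weak convergence. In that case $M^*$ is the supremum of $t^j$ on $\operatorname{supp}\mu^j$, $j=0,1$.

**Theorem II.4.** *(i) Under Conditions 1 and 2, approximate controllability holds for at most $n$ times in $(0,M_a^*)$. Conversely, any set of $n$ positive numbers is the set of these times for some crowd of $n$ agents, with a smooth planar drift and a rectangular $\omega$.*

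*(ii) Let $K\subset(0,\infty)$ be a nonempty compact set with $\max K<2\min K$. In a rotation model, there are bounded, compactly supported probability densities $\mu^0,\mu^1$ with $M^*<\infty$, whose set of approximate controllability times in $(0,M^*]$ is exactly $K$.*

In particular, $K$ can be a Cantor set.

Our last result concerns the computation of $\inf\mathcal T$. The *entrance data* are the values $t^0(x),t^1(x)$ for $x\in X^0\cup X^1$, and the points $\Phi_{t^0(x)}(x)$ when $t^0(x)<\infty$. The dimension is fixed, and arithmetic operations and comparisons have unit cost.

In *less-than matching* of size $m$, one is given numbers $U_0,\dots,U_{m-1}$ and $V_0,\dots,V_{2m-2}$. An *occurrence* is an $h\in\{0,\dots,m-1\}$ such that $U_t<V_{t+h}$ for all $t$.

**Theorem II.5.** *(i) Under Conditions 1 and 2, the set $\mathcal T$ can be computed from the entrance data in $O(n^{3/2}\log^2n)$ operations.*

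*(ii) If $\inf\mathcal T$ can be computed from these data in $f(n)$ operations for rotation models, then $f(3m-1)+O(m)$ operations suffice to find the first occurrence in less-than matching, or to decide that there is none.*

**Remark II.2.** All occurrences can be found in $O(m^{3/2}\log m)$ operations [9]. The counting version of the problem is equivalent to computing text-to-pattern Hamming distances [10], for which the exponent $3/2$ was lowered only very recently [11]. We know of no near-linear algorithm, even for the first occurrence. Item (ii) says that extending the $O(n\log n)$ method of [1] from $M$ to $\inf\mathcal T$ would provide one.

## III. Proofs of main results

### A. A criterion valid at every time

For $T>0$ and $j=0,1$, set
$$F^j_T:=\{x\in X^j:t^j(x)\ge T\},\qquad k(T):=n-\#F^0_T.$$
The points of $F^j_T$ are called *free* at time $T$. Since $\omega$ is open,
$$t^0(x)\ge T\iff\Phi_t(x)\notin\omega\text{ for all }t\in[0,T]\iff t^1(\Phi_T(x))\ge T.\tag{3}$$

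**Proposition 1.** *A time $T>0$ belongs to $\mathcal T$ if and only if*
$$\Phi_T(F^0_T)=F^1_T\tag{F}$$
*and*
$$a_i+b_j<T\quad\text{for all }i,j\ge1\text{ with }i+j=k(T)+1.\tag{H}$$

*Proof.* By (3) and uniqueness, a free agent follows the drift on $[0,T]$, whatever the control. The same holds backward in time for a trajectory ending at a free target. Hence (F) is necessary.

Assume (F). Then $T\in\mathcal T$ if and only if $X^0\setminus F^0_T$ can be steered to $X^1\setminus F^1_T$ at time $T$. If $k(T)=0$, there is nothing to prove. Otherwise, these two configurations have delays $a_1,\dots,a_{k(T)}$ and $b_1,\dots,b_{k(T)}$, all smaller than $T$. Applying (2) to them gives the condition (H). ∎

**Lemma 1.** *Let $p>0$, and assume that $T$ and $T+p$ satisfy (F).*

*(a) If $T'\ge T$ satisfies (F), so does $T'+p$.*

*(b) If $T\le s\le s'$, there are at least as many agents with delay in $[s,s+p)$ as with delay in $[s',s'+p)$. The same holds for targets.*

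*Proof.* If $x\in F^0_{T+p}$, then $\Phi_{T+p}(x)\in F^1_{T+p}\subset F^1_T=\Phi_T(F^0_T)$. Thus $\Phi_p(x)$ is an agent, of delay $t^0(x)-p$. Symmetrically, if $y\in F^1_{T+p}$, then $\Phi_{-p}(y)$ is a target, of delay $t^1(y)-p$.

For (a), let $x\in F^0_{T'+p}$. Then $\Phi_p(x)\in F^0_{T'}$, so $\Phi_{T'+p}(x)$ is a target. It belongs to $F^1_{T'+p}$ by (3). The reverse inclusion is symmetric.

For (b), take an agent with delay in $[s',s'+p)$, and apply $\Phi_p$ as long as the delay is at least $s+p$. This yields an agent with delay in $[s,s+p)$. Two agents with the same image have delays congruent modulo $p$, hence equal. They were then moved by the same map, so they coincide. For targets, use $\Phi_{-p}$. ∎

### B. Constraints on exceptional times

*Proof of Theorem II.2, Items (i) and (iii).*

**Item (i).** If $T\le M^*$ satisfies (F), one of $F^0_T,F^1_T$ is nonempty, hence both are, and $T\le a_n$. Choose an agent $x_*$ of delay $a_n$, and set $\gamma(s):=\Phi_s(x_*)$ for $s\in[0,a_n]$. This curve is injective, since $t^0(\gamma(s))=a_n-s$. By (F) and (3), for $T\in S$ and $0\le s\le a_n-T$,
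$$\gamma(s)\in X^0\iff\gamma(s+T)\in X^1.$$
Let $p=T-\tau$ and $0\le s\le\ell-p$, so that $s+T\le\max S\le a_n$. Using the equivalence for $T$ and for $\tau$, we obtain
$$\gamma(s)\in X^0\iff\gamma(s+T)\in X^1\iff\gamma(s+p)\in X^0.$$
The set $\{s\in[0,\ell]:\gamma(s)\in X^0\}$ contains $0$ and has all the required periods. It therefore contains $W(S)$, and $n\ge\nu(S)$.

**Item (iii).** Put $p:=T_2-T_1$. By Lemma 1(a), $T_3+p$ satisfies (F). Write $k:=k(T_3)$ and $k+c:=k(T_3+p)$. Exactly $c$ agents and $c$ targets have their delay in $[T_3,T_3+p)$.

Assume that (H) fails at $T_3+p$, so that $a_i+b_j\ge T_3+p$ for some $i+j=k+c+1$. Since $T_3+p\ge2T_2$, one of the two delays is at least $T_2$. By symmetry, assume $a_i\ge T_2$. As $i\le k+c$, it holds $T_1\le a_i-p<T_3$.

By Lemma 1(b), at least $c$ agents have their delay in $[a_i-p,a_i)$. Hence $i>c$ and $a_{i-c}\ge a_i-p$. It follows that $a_{i-c}+b_j\ge T_3$ with $(i-c)+j=k+1$, which contradicts (H) at $T_3$.

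Finally, for an integer $N\ge1$, take $S=\{N,N+1,2N+1,2N+3\}$. Then $W(S)\subset\mathbb Z$ is finite, and $\max S/\min S\to2$ as $N\to\infty$. But $S\subset\mathcal E$ forces $2N+2\in\mathcal E$, so $\mathcal E\ne S$. ∎

The following observation is immediate from Definition 3. If $p$ is a period of $Z\subset[0,\ell]$ and $p\le r\le\ell$, then
$$r\text{ is a period of }Z\iff r-p\text{ is a period of }Z\cap[0,\ell-p]\text{ in }[0,\ell-p].\tag{4}$$

**Lemma 2.** *Let $Z\subset[0,\ell]$ be finite, with $0,\ell\in Z$, and let $\Pi$ be its set of periods.*

*(a) The span of $\Pi$ over $\mathbb Q$ has dimension at most $\log_2\#Z$.*

*(b) If $p,p'\in\Pi\setminus\{0\}$ and $p+p'\le\ell$, then $p/p'\in\mathbb Q$.*

*(c) The set $\Pi$ is a union of at most $1+\log_2\#Z$ arithmetic progressions.*

*Proof.* It holds $\{0,\ell\}\subset\Pi\subset Z$. We argue by induction on $\#Z$, the case $\ell=0$ being trivial. Let $q$ be the least positive period.

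For (a), let $\Pi'$ be the set of periods of $Z':=Z\cap[0,\ell-q]$. By (4), $\Pi=\{0\}\cup(q+\Pi')$. If $2q\le\ell$, then $q\in\Pi'$, and $\Pi$ lies in the span of $\Pi'$. Otherwise, the dimension grows by at most one from $\Pi'$ to $\Pi$. In this case $Z'$ and $Z'+q$ are disjoint subsets of $Z$, so $\#Z\ge2\#Z'$.

For (b), let $r\in\Pi$ with $q\le r\le\ell-q$. We claim that $r-q\in\Pi$. Indeed, a point $x\in[0,\ell-r+q]$ is joined to $x+r-q$ by two steps of lengths $q$ and $r$ inside $[0,\ell]$: through $x-q$ if $x\ge q$, and through $x+r$ otherwise. By iteration and minimality of $q$, every period in $[0,\ell-q]$ is a multiple of $q$. This applies to $p$ and $p'$.

For (c), the periods in $[0,\ell-q]$ are exactly the multiples of $q$ in this interval, and form one progression. Let $r$ be the least period larger than $\ell-q$. By (4), the remaining periods are translates by $r$ of those of $Z'':=Z\cap[0,\ell-r]$. Since $\ell-r<q\le r$, the sets $Z''$ and $Z''+r$ are disjoint. Thus $\#Z''\le\#Z/2$, and the induction applies. ∎

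*Proof of the bounds in Theorem II.1.* Every finite nonempty $S\subset\mathcal E$ satisfies $\#S\le\nu(S)\le n$, which gives (i). If $\mathcal E\ne\varnothing$, the set $\mathcal E-\min\mathcal E$ consists of periods of $W(\mathcal E)$, and $\#W(\mathcal E)\le n$. Lemma 2 gives (ii) and (iii). ∎

*Proof of Theorem II.3.*

**Item (i).** Put $p:=T_2-T_1$, $W':=W(S')\subset[0,\ell-p]$ and $Y:=W'\cup(W'+p)$. We show that $W(S)=Y$.

By (4), the set $W(S)\cap[0,\ell-p]$ has the periods $T-T_2$ for $T\in S\setminus\{T_1\}$. It also has the period $p$ if $p\le\ell-p$. Hence it contains $W'$, and $W(S)\supset Y$.

Conversely, either $p>\ell-p$, or $p$ is a period of $W'$. In both cases,
$$Y\cap[0,\ell-p]=W',\qquad Y\cap[p,\ell]=W'+p.$$
So $p$ is a period of $Y$. By (4), so is every element of $S-T_1$, and $W(S)\subset Y$.

Thus $\nu(S)$ and $\nu(S')$ are finite together. In that case $\nu(S')<\nu(S)$, because $\ell\in W(S)\setminus W'$. Since $\nu=1$ for a single point, the claim follows.

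**Item (ii).** Suppose that all elements of $S-\tau$, except possibly $\ell$, are multiples of some $g>0$. Then the finite set $(g\mathbb Z\cup(\ell+g\mathbb Z))\cap[0,\ell]$ has the required periods. This covers $\#S\le3$, and four times with a rational ratio.

Suppose next that $\delta:=T_2+T_3-T_1-T_4>0$. As long as the iteration keeps four distinct points, $\delta$ is unchanged, and each step raises the minimum by $T_2-T_1>\delta$. The maximum is fixed, so we eventually reach a set of at most three points. Hence $\nu(S)<\infty$.

In the remaining case, $T_2-T_1$ and $T_3-T_1$ are incommensurable periods of $W(S)$ with sum at most $\ell$. By Lemma 2(b), $W(S)$ is infinite. ∎

### C. Examples for exact controllability

In a rotation model, set
$$P(r,s):=r\Big(\sin\frac{\pi s}\Lambda,\,-\cos\frac{\pi s}\Lambda\Big),\qquad 0<r<4,\quad 0\le s\le\Lambda.$$
The drift increases $s$ at unit speed. At $P(r,s)$ it holds $t^0=\Lambda-s$ and $t^1=s$.

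All our crowds follow one scheme. Fix $\tau>0$ and $W=\{0=w_0<\dots<w_{N-1}=\ell\}$, and take $\Lambda:=\tau+\ell$.

- The *main* agents are the points $P(1,w)$, and the main targets are the points $P(1,\tau+w)$, for $w\in W$.
- We add equally many *auxiliary* agents and targets, with prescribed delays in $[0,\tau)$. Each lies on its own circle, of radius in $(1,4)$.

Condition 2 holds, and $M^*=\Lambda$.

**Lemma 3.** *For such a crowd, $T\in(0,\Lambda]$ satisfies (F) if and only if $T-\tau$ is a period of $W$. In that case $T=\tau+w_h$ for some $h$, and the non-free points are all the auxiliary ones, $h$ main agents and $h$ main targets.*

*Proof.* The agent $P(1,0)$ is free, so (F) requires $T\in\tau+W$. For $T=\tau+p$ with $p\ge0$, no auxiliary point is free. The free main agents are those with $w\le\ell-p$, and they arrive at $P(1,\tau+w+p)$. The free main targets are those with $w\ge p$. Hence (F) reads $(W\cap[0,\ell-p])+p=W\cap[p,\ell]$, and the count follows. ∎

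In (H), both delays belong to non-free points. The inequality therefore holds whenever one of them is zero.

*Proof of Theorem II.2, Item (ii).* Take $\tau=\min S$, $W=W(S)$ and $N=\nu(S)$.

**Step 1: inclusion.** Add $N-1$ agents and $N-1$ targets of delay zero. A time $T=\tau+w_h\in S$ satisfies (F), and $k(T)+1=N+h\le2N-1$. In each pair of (H), one index is then at most $N-1$, so one delay is zero. Thus $S\subset\mathcal E$.

**Step 2: equality.** Assume $\max S<2\min S$, that is, $\ell<\tau$. Choose $\eta\in(0,\tau-\ell)$ smaller than all gaps of $W$. To the crowd of Step 1, add $N$ targets of delay $\tau-\eta$, and $N$ agents of delays
$$\alpha_h:=\begin{cases}w_h&\text{if }\tau+w_h\in S,\\ w_h+\eta&\text{otherwise,}\end{cases}\qquad 0\le h\le N-1.$$
These delays are smaller than $\tau$. Hence $a_{N+h}=\alpha_h$ and $b_{N+h}=\tau-\eta$ for $0\le h\le N-1$.

Let $T=\tau+w_h$ satisfy (F). Condition (H) concerns the pairs $i+j=2N+h$, and only those with $i,j\ge N$ can fail. For them $i,j\le N+h$, so the largest sum is $\alpha_h+\tau-\eta$. It is smaller than $T$ exactly when $T\in S$. Therefore $\mathcal E=S$, with $3N-1$ agents. ∎

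*Proof of optimality in Theorem II.1.* Assume that $W=\ell-W$, that $w_i+w_j\le w_{i+j}$ whenever $i+j<N$, and that $\tau$ is smaller than all gaps of $W$. Add any number of auxiliary agents and targets of delay zero.

The main delays are $\tau+W$ on both sides. Let $T=\tau+w_h$ satisfy (F). A pair of nonzero delays in (H) has the form $(\tau+w_i,\tau+w_j)$ with $i+j\le h-1$. Its sum is at most $2\tau+w_{h-1}<T$. Hence $\mathcal E-\tau$ is the whole set of periods of $W$.

The choice $W=\{0,\dots,n-1\}$, $\tau<1$, with no auxiliary points, gives $n$ exceptional times.

For (ii), let $r:=\lfloor\log_2n\rfloor$ and let $\theta>2$ be transcendental. For $h=\sum_{i<r}\varepsilon_i2^i$ written in binary, put $w_h:=\sum_{i<r}\varepsilon_i\theta^i$. This sequence is increasing and symmetric, with gaps at least 1. It is superadditive, since each carry replaces $2\theta^i$ by $\theta^{i+1}$.

For $0\le i\le r$, translation by $\theta^i+\dots+\theta^{r-1}$ maps the first $2^i$ points of $W$ onto the last $2^i$, so this number is a period. Take $\tau=1/\theta$, and add $n-2^r$ agents and targets of delay zero. The $r+1$ exceptional times
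$$\theta^{-1}+\sum_{j=i}^{r-1}\theta^j,\qquad 0\le i\le r,$$
are linearly independent over $\mathbb Q$. An arithmetic progression contains at most two of them, which proves the claim about (iii). ∎

**Remark III.1.** In the first example, $\min\mathcal T=\tau$ while $M=2\tau+n-1$. For each $n\ge2$, the ratio of these times is arbitrarily small.

**Remark III.2.** When $\max S\ge2\min S$, Theorem II.2 decides whether $S\subset\mathcal E$ is possible. For $S=\mathcal E$ it only gives necessary conditions, and we leave the exact description in this range open.

### D. Examples for approximate controllability

*Proof of Theorem II.4.*

**Item (i).** Let $T<M_a^*$ be a time of approximate controllability. If $M_a^*=t^0(x_*)$ for an agent $x_*$, this agent follows the drift, so $\Phi_T(x_*)\in X^1$.

Otherwise $M_a^*=\bar t^1(y_*)$ for a target $y_*$. The backward orbits of all points near $y_*$ then avoid $\overline\omega$ during time $T$. An agent ending near $y_*$ has thus followed the drift. Since $X^0$ is finite, $\Phi_{-T}(y_*)\in X^0$.

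In both cases, distinct times give distinct points, as $t^0$ (resp. $\bar t^1$) equals $M_a^*-T$ there. Hence there are at most $n$ such times.

Conversely, let $S\subset(0,\Lambda)$ have $n$ elements. Take $\omega=(-1,\Lambda+1)\times(0,1)$ and $v(x)=(1,g(x_1))$. Here $g$ is smooth, bounded and Lipschitz, negative on $(-\infty,0)$, zero on $[0,\Lambda]$ and positive on $(\Lambda,\infty)$. The orbit of the origin leaves $\omega$, runs along its boundary during time $\Lambda$, and enters it again.

Let $X^1=S\times\{0\}$, and let $X^0$ consist of the origin and $n-1$ points of $\omega$. Condition 2 holds and $M_a^*=\Lambda$. At time $T<\Lambda$, the first agent is at $(T,0)$, so $T\in S$ is necessary. If $T\in S$, then (2) allows us to steer the other agents to $(S\setminus\{T\})\times\{\varepsilon\}\subset\omega$, for any $\varepsilon\in(0,1)$.

**Item (ii).** We use [2, Th. 1.4(i)] in the following form. Let $\omega$ be bounded and convex. Let $\mu^0,\mu^1$ be absolutely continuous and compactly supported, with the same mass $\mathfrak m$, and with $t^j$ finite on $\operatorname{supp}\mu^j$. Put
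$$q^j(m):=\inf\{t\ge0:\mu^j(\{t^j\le t\})\ge m\}.$$
Then approximate controllability holds at each time
$$T>\sup_{0\le m\le\mathfrak m}\big(q^0(m)+q^1(\mathfrak m-m)\big).\tag{5}$$

**Step 1: the densities.** Let $\tau:=\min K$, and choose $\eta>0$ with $\max K<2\tau-2\eta$. In particular $2\eta<\tau$. Set $\sigma:=\tau-\eta$, $\Lambda:=2\tau-\eta$ and
$$G(s):=s+\big(\eta-\operatorname{dist}(s+\sigma,K)\big)_+.$$
The function $G$ is nondecreasing and 2-Lipschitz, with $G(0)=0$ and $G(s)\ge s$. Moreover, $G(s)=s$ in a neighbourhood of $[\tau,\Lambda]$. Let $\rho$ be equal to $0$ on $[0,\sigma)$, to $2$ on $[\sigma,\tau)$ and to $1$ on $[\tau,\Lambda]$.

For $(r,s)\in[1,2]\times[0,\Lambda]$, define:

- $\mu^0$ as the image of $G'(s)\,dr\,ds$ by $(r,s)\mapsto P(r,\Lambda-s)$;
- $\mu^1$ as the image of $\rho(s)\,dr\,ds$ by $P$, plus a mass $\tau-2\eta$ spread uniformly on a closed disc in $\omega$.

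Both have bounded density and mass $\Lambda$, and $M^*=\Lambda$. Dividing them by $\Lambda$ does not affect controllability.

**Step 2: times outside $K$.** Let $T<\tau$. On the open set $\{P(r,s):T<s<\Lambda\}$, the measure $\mu(T)$ does not depend on the control. For $r\in[1,2]$, its density in the variables $(r,s)$ is $G'(\Lambda+T-s)$. For $s$ slightly larger than $T$, this equals 1, whereas $\rho(s)\in\{0,2\}$. So approximate controllability fails.

Let now $\tau\le T\le\Lambda$, and consider the open set $O:=\{P(r,s):\sigma<s<T\}$. A trajectory ending at $P(r,s)\in O$ passes through $P(r,0)$ at time $T-s\in(0,T-\sigma)$. Its initial point satisfies $t^0<T-\sigma$. Indeed, otherwise it would follow the drift outside $\omega$ on $[0,T-\sigma]$, whereas the drift reaches $P(r,0)$ from inside $\omega$. For every control, we get
$$\mu(T)(O)\le G(T-\sigma)=T-\sigma+(\eta-\operatorname{dist}(T,K))_+,$$
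while $\mu^1(O)=T-\sigma+\eta$. The mass of an open set is lower semicontinuous under weak convergence, so $T\in K$ is necessary.

**Step 3: times in $K$.** Let $T\in K$. The drift carries the part of $\mu^0$ with $t^0\ge T$ exactly to the part of $\mu^1$ with $t^1\ge T$. Moreover,
$$R(s):=\int_s^T\rho\ \le\ G(T-s)\qquad\text{for }\sigma\le s\le T.\tag{6}$$
For $s\ge\tau$, this follows from $G(T-s)\ge T-s$. On $[\sigma,\tau]$, it follows from $R(\sigma)=G(T-\sigma)$, since $R'=-2$ and $G$ is 2-Lipschitz.

For small $\delta>0$, let $\tilde\mu^0$ be the restriction of $\mu^0$ to $\{t^0\le T-\delta\}$. Let $\tilde\mu^1$ be the image of $\mu^1|_O$ by $\Phi_{-\delta}$, plus the part of $\mu^1$ in $\omega$ rescaled to mass $\tau-2\eta-\delta$. Both have mass $\mathfrak m=T-\delta$.

We evaluate (5) for this pair. If $m=R(s)$ with $\sigma<s\le T$, then $q^1(\mathfrak m-m)=s-\delta$, and $q^0(m)\le T-s$ by (6). If $m\ge R(\sigma)$, then $q^1(\mathfrak m-m)=0$ and $q^0(m)\le T-\delta$. The supremum is thus at most $T-\delta$.

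Hence $\tilde\mu^0$ can be steered arbitrarily close to $\tilde\mu^1$ at time $T$. The neglected part of $\mu^0$ has mass $\delta$. Letting $\delta\to0$ ends the proof. ∎

## IV. Algorithm and numerical example

Let $\mathcal F=\{T_1<\dots<T_L\}$ be the set of times in $(0,M^*]$ that satisfy (F). The proof of Theorem II.2(i) only uses (F), so $L\le n$. Testing (H) separately at each of these times can take quadratic time. The following algorithm avoids this.

> **Algorithm 1: all times of exact controllability**
>
> **Step 1.** Sort the delays, and compute $M$ and $\mathcal F$.
>
> **Step 2.** Split $\mathcal F$ into runs on which $T_j$ and $k(T_j)$ are affine in $j$.
>
> **Step 3.** Test (H) on each run by less-than matching. Return the accepted times together with $(M,\infty)$.

*Proof of Theorem II.5.*

**Item (i), Step 1.** Group the points of $X^0$ and $X^1$ by entrance point $\Phi_{t^0(x)}(x)$. Targets with $t^0=\infty$ form one more class. A free agent and its image by $\Phi_T$ have the same entrance point, so (F) can be tested class by class. It holds trivially in a class when $T$ exceeds all its delays. For a class without agents or without targets, this is the only possibility.

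In any other class, list the agents and the targets by decreasing $t^0$. The free agents form a prefix of the first list, and the free targets a suffix of the second. Thus (F) holds with $h\ge1$ free agents exactly when:

- the successive differences of $t^0$ are the same for the first $h$ agents and for the last $h$ targets;
- $T$ is the shift between these two sequences;
- these $2h$ points are the free points of the class at time $T$.

The Knuth–Morris–Pratt algorithm [8] finds all matches between a prefix of one word and a suffix of another in linear time. The last two tests take constant time for each $h$. Each class therefore yields a half-line and a list of times no longer than the class. Intersecting these sets by sorting gives $\mathcal F$ in $O(n\log n)$ operations.

**Item (i), Step 2.** For $j<L$, put $p_j:=T_{j+1}-T_j$ and $c_j:=k(T_{j+1})-k(T_j)$. Lemma 1(b), with $s=T_j$ and $s'=a_n$, gives $c_j\ge1$. With $s'=T_{j+1}$, it shows that at most $c_j$ agents have their delay in $[T_{j+1},T_{j+1}+p_j)$.

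By Lemma 1(a), $T_{j+1}+p_j$ belongs to $\mathcal F$ or exceeds $M^*$. Hence $p_{j+1}\le p_j$ and $c_{j+1}\le c_j$. If $p_{j+1}<p_j$ and $j+3\le L$, then $T_{j+3}\le T_{j+1}+p_j$, so that
$$c_j\ge c_{j+1}+c_{j+2}>c_{j+1}.$$
For each $c$, the indices $j<L$ with $c_j=c$ thus form a run on which $T_j$ and $k(T_j)$ are affine. The lengths $m_c$ of these runs satisfy $\sum_c c\,m_c\le n$. The last time $T_L$ is tested directly.

**Item (i), Step 3.** On a run, write $T=T'+hp$ and $k(T)=k'+hc$, with $0\le h<m_c$. Set $\lambda:=p/c$ and, for $1\le i,j\le n$,
$$\tilde U_j:=b_j-\lambda j,\qquad \tilde V_i:=T'+\lambda(i-k'-1)-a_i.$$
For other indices, put $\tilde U_j:=-\infty$ and $\tilde V_i:=+\infty$. Then (H) reads
$$\tilde U_j<\tilde V_{k'+1+hc-j}\qquad\text{for all }j.$$
Cover $\{1,\dots,n\}$ by blocks $\{j_0-ct:0\le t<m_c\}$. At most $n/m_c+c\le2n/m_c$ blocks are needed. On each block, finding the admissible values of $h$ is a less-than matching problem of size $m_c$. By [9] and the Cauchy–Schwarz inequality, the total cost is at most a constant times
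$$n\log n\sum_c\sqrt{m_c}\ \le\ n\log n\Big(\sum_c c\,m_c\Big)^{1/2}\Big(\sum_{c\le n}\frac1c\Big)^{1/2}=O(n^{3/2}\log^2n).$$

**Item (ii).** After an increasing affine change, all $U_t$ and $V_i$ lie in $(0,1)$. Use the scheme of Section III-C with $W=\{0,\dots,m-1\}$, $\tau=2m$, and the following auxiliary points:

- agents of delays $i+1-V_i$, for $0\le i\le2m-2$;
- targets of delays $\tau-t-1+U_t$, for $0\le t\le m-1$;
- $m-1$ targets of delay zero.

This crowd has $3m-1$ agents, and its entrance data are obtained in $O(m)$ operations. By Lemma 3, $\mathcal F=\tau+W$.

At $T=\tau+h$, condition (H) pairs the non-free agents, by increasing delay, with the non-free targets, by decreasing delay. The first $h$ sums are $T-V_i<T$, for $0\le i<h$. The next $m$ sums are $T+U_t-V_{t+h}$, for $0\le t<m$. The remaining pairs contain a zero delay. Hence $\tau+h\in\mathcal E$ if and only if $h$ is an occurrence.

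If there is an occurrence, the first one is $\inf\mathcal T-\tau$. If there is none, then $\inf\mathcal T=M\ge a_1+b_n>\tau+m-1$. ∎

We end with the crowd built in Theorem II.2 for $S=\{4,5,7\}$ and $\eta=1/2$. It has 11 agents, with delays
$$a=(0,0,0,0,1,\tfrac52,3,4,5,6,7),\qquad b=(0,0,0,\tfrac72,\tfrac72,\tfrac72,\tfrac72,4,5,6,7).$$
Step 1 gives $M=15/2$ and $\mathcal F=\{4,5,6,7\}$. The tests of (H) are as follows.

| $T$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $k(T)$ | 7 | 8 | 9 | 10 |
| largest sum in (H) | 7/2 | 9/2 | 6 | 13/2 |
| exactly controllable | yes | yes | no | yes |

Thus $\mathcal T=\{4,5,7\}\cup(15/2,\infty)$, and the minimal time is 4.
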